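# ON EXACT RATES AND LIMIT LAWS FOR TWO-STAGE STOCHASTIC LINEAR PROGRAMS UNDER SCRAMBLED NET SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of convergence and the asymptotic law of the sampled optimal value of a two-stage stochastic linear program when the $N$ scenarios come from a nested uniformly scrambled net. We assume complete recourse and a right-hand side that is affine in independent random variables whose densities are bounded above and below on compact intervals. The nets must satisfy a separation condition, which holds for Sobol', Faure and Niederreiter points. Let $f$ be the cost of an optimal decision as a function of the random vector, assumed nonconstant. Let $c_u$ be the codimension of the support of its mixed derivative in the variables $u$. We prove that the error has exact order $N^{-(1+\alpha)/2}(\log N)^{\kappa/2}$ in probability, where $\alpha=\min_u(2+c_u)/|u|$ and the integer $\kappa$ is also determined by the polyhedral structure of $f$. Neither uniqueness nor nondegeneracy of the solution is needed. The error is asymptotically normal after division by a conditional standard deviation. We exhibit a linear program and digital nets for which the ordinary standard deviation cannot be used instead. The results extend to normal random variables when $\alpha<1$, and to random technology matrices when $\alpha\le1$ and second-order conditions hold.

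**Key words.** Two-stage stochastic programming, sample average approximation, randomized quasi-Monte Carlo, scrambled nets, piecewise affine functions, central limit theorem.

## 1. Introduction

We study the two-stage stochastic linear program

$$\min_{x\in X}\{g(x):=\mathbb E[G(x,\xi)]\},\qquad G(x,\xi):=c^\top x+\inf\{q^\top y: Wy\le \bar h(\xi)-T(\xi)x,\ y\ge0\},\tag{1.1}$$

where $\bar h$ and $T$ are affine and $\xi\in\mathbb R^s$ has independent components. Given scenarios $\xi^1,\dots,\xi^N$, one solves instead

$$\min_{x\in X}\Big\{\hat g_N(x):=\frac1N\sum_{i=1}^NG(x,\xi^i)\Big\}.\tag{1.2}$$

Let $\nu^*$ and $\hat\nu_N$ be the two optimal values. With independent scenarios and a unique solution, $N^{1/2}(\hat\nu_N-\nu^*)$ is asymptotically normal [18]. Scenarios generated from Owen's scrambled nets [13] often do much better in experiments. Our aim is to find the theorem that replaces the classical one for these scenarios.

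Homem-de-Mello [6] showed that a pointwise central limit theorem (CLT) passes to $\hat\nu_N$ if the solution is unique and either $X$ is finite or the problem is piecewise linear with finitely many scenarios. He combined this with Owen's variance estimate [15] and Loh's CLT [8] to obtain the rate $N^{-3/2}(\log N)^{(s-1)/2}$. As he points out, the smoothness required in [8, 15] rules out (1.1). He asked whether a CLT holds for nonsmooth integrands and at what rate, whether the finiteness assumptions can be dropped, and what happens when the solution is not unique.

Later work gives partial answers. Heitsch, Leövey and Römisch [4] prove that the low-order ANOVA terms of $G(x,\cdot)$ are regular under a geometric condition. This gives an error $O(N^{-1+\delta})$ for lattice rules, up to a remainder governed by the effective dimension. Melnikov and Milz [10] prove consistency for risk-averse problems. Upper bounds on the variance are known for discontinuous integrands [3] and for integrands with an integrable weak mixed derivative [7]. The CLT of Basu and Mukherjee [1] again requires smoothness, and those of Nakayama and Tuffin [11] let the number of independent replications grow. None of these results gives the exact rate or the limit law for (1.1).

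We obtain both for continuous distributions, under the assumptions on the densities and the nets stated in Section 2. For deterministic $T$, the error has exact order

$$N^{-(1+\alpha)/2}(\log N)^{\kappa/2},\qquad \alpha=\min_{\emptyset\ne u\subset\{1,\dots,s\}}\frac{2+\operatorname{codim}\operatorname{supp}\partial_uG(x^*,\cdot)}{|u|},$$

where $x^*$ is any optimal solution and $G(x^*,\cdot)$ is nonconstant. For the compactly supported distributions we allow, the rate is $N^{-3/2}$ precisely when $G(x^*,\cdot)$ is additive. One kink involving four random variables prevents any rate better than $N^{-7/8}$. A kink involving all $s\ge2$ variables gives the exponent $1/2+3/(2s)$, which is familiar from approximation by zonotopes [9]. In general, however, the rate can be decided by low-dimensional faces where several kinks meet.

The asymptotic law is a scale mixture of normal laws. The random scale depends only on how the leading digits are scrambled, and we show that it cannot always be removed. Replications that share this part of the scrambling nevertheless give asymptotically exact confidence intervals.

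The proofs use Owen's Haar analysis of scrambled nets [14, 16] and a fourth-moment argument in the spirit of de Jong [2] and Nualart and Peccati [12]. Two geometric facts make these tools apply to every continuous piecewise affine function. First, the relevant integrals are comparable to sums of monomials in the side lengths of a box, so it suffices to estimate them for cubes. Second, Lipschitz continuity prevents the faces that govern the error from being products over two groups of variables. This rules out products of normal variables in the limit.

Section 2 treats a single piecewise affine integrand. Section 3 passes to optimal values, Section 4 gives examples, and Section 5 lists what remains open.

## 2. Rates of convergence

Write $\xi=\Psi(U)=(\Psi_1(U_1),\dots,\Psi_s(U_s))$, where $U$ is uniform on $[0,1]^s$ and the $\Psi_j$ are the quantile functions. Let $\Xi$ be the support of $\xi$.

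**Assumption A1:** The function $f$ is continuous, nonconstant on $\Xi$, and affine on each cell of a finite hyperplane arrangement.

For nonempty $u\subset\{1,\dots,s\}$, let $\Sigma_u$ be the support, in the interior of $\Xi$, of the distribution $\partial_uf:=(\prod_{j\in u}\partial_j)f$. Put $c_u:=s-\dim\Sigma_u$, with $c_u=\infty$ if $\Sigma_u=\emptyset$, and define

$$\alpha:=\min_u\frac{2+c_u}{|u|}.\tag{2.1}$$

A set $u$ attaining the minimum is called *critical*. Note that $c_u\in\{0,\infty\}$ if $|u|=1$ and $c_u\ge1$ otherwise, so that $0<\alpha\le2$.

We impose one of two conditions on the distribution.

**Assumption B1:** Each $\xi_j$ is supported on a compact interval, on which it has a density bounded above and away from zero.

**Assumption B1′:** We have $\alpha<1$, and each $\Psi_j$ is a locally Lipschitz map of $(0,1)$ onto $\mathbb R$. For every $\theta>0$ there is $C$ such that $C^{-1}\bar y^{\theta}\le\bar y\,\Psi_j'(y)\le C\bar y^{-\theta}$ a.e., where $\bar y:=\min(y,1-y)$.

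Normal, logistic and Laplace variables satisfy the conditions on $\Psi_j$ in B1′.

Fix a base $b\ge2$. An interval of *depth* $k$ is a set $[ab^{-k},(a+1)b^{-k})\subset[0,1)$ with $a$ an integer. An *elementary interval* is a product of $s$ such intervals. A *$(t,m,s)$-net* consists of $N=b^m$ points, exactly $b^t$ of which lie in each elementary interval of volume $b^{t-m}$. All limits are taken as $m\to\infty$.

**Assumption C1:** For fixed $b$, $t$ and $t'$, the points form a $(t,m,s)$-net in base $b$, and no elementary interval of volume $b^{-m-t'}$ contains two of them.

Every $(0,m,s)$-net satisfies C1. So do the first $b^m$ points of a Sobol', Faure or Niederreiter sequence. Indeed, by Tezuka [19] such a sequence has positive integers $e_1,\dots,e_s$ with the following property: an elementary interval whose depths $k_j$ are multiples of $e_j$ contains exactly one of the first $b^{k_1+\dots+k_s}$ points. One can therefore take $t'=\sum_je_j$.

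To scramble the net, take independent uniform permutations $\pi_{j,J}$ of $\{0,\dots,b-1\}$, one for each coordinate $j$ and each interval $J$ of any depth. The $k$th digit of coordinate $j$ is permuted by $\pi_{j,J}$, where $J$ is the interval of depth $k-1$ given by the digits already scrambled. Relabeling the permutations depth by depth shows that this has the law of the nested uniform scrambling in [13]. Let $U^1,\dots,U^N$ be the scrambled points, put $\xi^i:=\Psi(U^i)$, and write

$$\mathcal E(F):=\frac1N\sum_{i=1}^NF(U^i)-\int F .$$

Let $M:=\lfloor m^{1/2}\rfloor$, and let $\mathcal G$ be the $\sigma$-field generated by the permutations that act on the first $M$ digits. Define

$$\mathcal E_N:=\mathcal E(f\circ\Psi),\qquad\sigma_N^2:=\operatorname{Var}[\mathcal E_N],\qquad\tilde\sigma_N^2:=\operatorname{Var}[\mathcal E_N\mid\mathcal G].$$

The constants implied by $\lesssim$ and $\asymp$ may depend on $f$, $\Psi$, $b$, $t$ and $t'$. The standard normal distribution function is $\Phi$.

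**THEOREM 2.1.** *Suppose that Assumptions A1, C1 and either B1 or B1′ hold.*

1. *There is an integer $\kappa\ge0$, depending only on $f$ and $\Xi$, such that for large $m$*
$$\sigma_N^2\asymp N^{-1-\alpha}(\log N)^\kappa.\tag{2.2}$$
*Moreover, $\kappa+1$ is at most the number of sets in a longest chain of critical sets under inclusion.*

2. *For large $m$ we have $\tilde\sigma_N\gtrsim\sigma_N$ on every sample path, and*
$$\sup_z\big|P(\mathcal E_N/\tilde\sigma_N\le z\mid\mathcal G)-\Phi(z)\big|\to0\quad\text{in probability.}\tag{2.3}$$

3. *Suppose also that the nets are digital or have $t=0$, and that $\Sigma_u=\emptyset$ whenever $u$ strictly contains a critical set. Then $\tilde\sigma_N/\sigma_N\to1$ in probability, and $\mathcal E_N/\sigma_N\xrightarrow{d}\mathrm{Normal}(0,1)$.*

The proof occupies the rest of this section.

### 2.1. Mixed differences at small scales

In this subsection $\Xi$ is a compact box, except in the last paragraph. The function $z\mapsto f(p+z)-f(p)$ is the same near $z=0$ for all $p$ in a given relatively open face of the arrangement. Hence $\Sigma_u$ is a union of faces, intersected with the interior of $\Xi$. We write $\mathbb R^A$ for the span of the unit vectors $\mathbf e_j$, $j\in A$.

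**LEMMA 2.2.** *Let $\mathcal N$ be the normal space of a face of $\Sigma_u$ of codimension $c_u$, and let $u=A\cup B$ be a partition into nonempty sets. There is no orthogonal decomposition $\mathcal N=\mathcal N'\oplus\mathcal N''$ with $\mathcal N'\perp\mathbb R^B$ and $\mathcal N''\perp\mathbb R^A$. Also, for any such face and any nonempty $u$, we have $\mathbf e_j\notin\mathcal N$ for all $j\in u$.*

*Proof.* Suppose that such a decomposition exists. Near a point of the face, $f$ is an affine function plus $\varphi(y,z)$. Here $(y,z)\in\mathcal N'\times\mathcal N''$ are the normal coordinates, and $\varphi$ is Lipschitz and positively homogeneous. The operator $\partial_A$ acts only on $y$, and $\partial_B$ only on $z$. Since $\partial_u\varphi\ne0$, both subspaces are nontrivial.

The face has maximal dimension in $\Sigma_u$, so $\partial_u\varphi$ is supported at the origin. It is therefore a finite combination of derivatives of the Dirac mass. Choose a derivative $\partial_y^\beta\partial_z^\gamma$ with nonzero coefficient, and test functions $\psi$ and $\chi$ equal to $y^\beta$ and $z^\gamma$ near zero. Testing against $\psi(y/r)\chi(z/r')$ and changing variables shows that

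$$\iint\varphi(ry,r'z)\,\partial_A\psi(y)\,\partial_B\chi(z)\,dy\,dz=C\,r^{p}(r')^{p'}\qquad\text{for all }r,r'>0,$$

with $C\ne0$ and integers $p,p'$. Both $\partial_A\psi$ and $\partial_B\chi$ have integral zero. We may thus subtract either $\varphi(ry,0)$ or $\varphi(0,r'z)$ from $\varphi(ry,r'z)$, and the integral is $O(\min(r,r'))$. Take $r'=1$. Letting $r\to0$ gives $p\ge1$, and letting $r\to\infty$ gives $p\le0$, a contradiction.

For the last assertion take $A=\{j\}$ and $\mathcal N'=\mathbb R\mathbf e_j$ if $|u|\ge2$. If $|u|=1$, then $\mathcal N=\{0\}$. □

Call a function *piecewise polynomial* if it is a finite sum of polynomials multiplied by indicators of sets defined by finitely many strict or weak linear inequalities. This class is closed under integrating out a bounded variable, as one sees by splitting according to which upper and lower limits are active.

**LEMMA 2.3.** *Let $I(h,z)\ge0$ be piecewise polynomial in $h\in(0,1]^d$ and $z$ in a compact interval, and nondecreasing in each $h_i$. There are $\varepsilon>0$ and a finite, possibly empty, set $\Gamma\subset\mathbb Z_+^d$ such that*

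$$\sup_zI(h,z)\asymp\sum_{\gamma\in\Gamma}h^\gamma\qquad\text{for }0<h_1\le\dots\le h_d\le\varepsilon.$$

*Proof.* Let $\mathcal C_\eta:=\{h:0<h_i\le\eta h_{i+1},\ i\le d\}$, where $h_{d+1}:=1$. Any given affine function of $h$ has constant sign on $\mathcal C_\eta$ when $\eta$ is small. The breakpoints of $I(h,\cdot)$ are affine in $h$. So for small $\eta$ their order is constant on $\mathcal C_\eta$, and $I$ is a fixed polynomial at each breakpoint and between consecutive ones.

The supremum of a nonnegative polynomial of bounded degree over an interval is comparable to the sum of its values at finitely many equally spaced interior points. Thus $S(h):=\sup_zI(h,z)$ is comparable on $\mathcal C_\eta$ to a single polynomial $\sum_\gamma p_\gamma h^\gamma$.

Let $h\in\mathcal C_{\eta/2}$. The box $\prod_i[h_i/2,h_i]$ lies in $\mathcal C_\eta$, and $S(h)$ is the maximum of $S$ over this box. Equivalence of norms for polynomials of bounded degree on $[1/2,1]^d$ gives $S(h)\asymp\sum_\gamma|p_\gamma|h^\gamma$.

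Finally, let $h_1\le\dots\le h_d\le\varepsilon:=(\eta/2)^d$. The points given by $h_i^-:=(\eta/2)^{d-i}h_i$ and $h_i^+:=(2/\eta)^{i-1}h_i$ lie in $\mathcal C_{\eta/2}$, and $S(h^-)\le S(h)\le S(h^+)$. □

For $\xi\in\Xi$ and $\zeta$ in the projection $\Xi_u$, define the mixed difference

$$\Delta_uf(\xi,\zeta):=\sum_{v\subset u}(-1)^{|v|}f(\zeta_v,\xi_{-v}).$$

For $h\in(0,1]^u$ put $\langle h\rangle:=\prod_{j\in u}h_j$ and

$$H^{(p)}_h(\xi):=\langle h\rangle^{-1}\int_{\{\zeta\in\Xi_u:\ |\zeta_j-\xi_j|\le h_j,\ j\in u\}}|\Delta_uf(\xi,\zeta)|^p\,d\zeta,\qquad p=1,2.$$

For $j\in u$ and a partition $u=A\cup B$ into nonempty sets, let

$$\Omega_u(h):=\int_\Xi H_h^{(2)},\qquad\Omega_{u,j}(h):=\sup_{z\in\Xi_j}\int_{\Xi\cap\{|\xi_j-z|\le h_j\}}H_h^{(2)},\qquad\Omega_{A,B}(h):=\langle h\rangle^{-2}\int\prod_{i=1}^4H_h^{(1)}(\xi^{(i)}).$$

The last integral runs over the quadruples in $\Xi^4$ such that

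$$|\xi^{(1)}_j-\xi^{(2)}_j|,\ |\xi^{(3)}_j-\xi^{(4)}_j|\le h_j\quad(j\in A),\qquad|\xi^{(1)}_j-\xi^{(3)}_j|,\ |\xi^{(2)}_j-\xi^{(4)}_j|\le h_j\quad(j\in B).$$

The first quantity will control the variance, the second its concentration in slabs, and the third the departure from normality.

**PROPOSITION 2.4.** *There is $\varepsilon>0$ such that, for all $u,j,A,B$ as above and all $h\in(0,\varepsilon]^u$,*

$$\Omega_u(h)\lesssim\langle h\rangle^\alpha,\qquad\Omega_{u,j}(h)\lesssim\langle h\rangle^\alpha h_j,\qquad\Omega_{A,B}(h)\lesssim\langle h\rangle^{2\alpha}\max_ih_i.\tag{2.4}$$

*Given an ordering $j_1,\dots,j_d$ of $u$, put $v_i:=\{j_1,\dots,j_i\}$ and $\tau_i:=h_{j_i}/h_{j_{i+1}}$, with $h_{j_{d+1}}:=\varepsilon$. There is a finite set $\mathcal D\subset[0,\infty)^d$ such that, when all $\tau_i\le1$,*

$$\Omega_u(h)\asymp\langle h\rangle^\alpha\sum_{\delta\in\mathcal D}\prod_{i=1}^d\tau_i^{\delta_i}.\tag{2.5}$$

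*An entry $\delta_i$ can vanish only if $v_i$ is critical. For some $u$ and some ordering, a vanishing entry occurs.*

*Proof.* Lemma 2.3 applies to each of the three quantities after multiplication by a power of $\langle h\rangle$. For a fixed ordering, each is therefore comparable to a sum of monomials in $\tau_1,\dots,\tau_d$. The exponents of $\tau_i$ can be bounded by setting the other ratios equal to one. So it suffices to consider

$$h_j=\tau\ \ (j\in v),\qquad h_j=\varepsilon\ \ (j\in u\setminus v),$$

for nonempty $v\subset u$. We claim that there

$$\Omega_u\lesssim\tau^{2+c_v},\qquad\Omega_{u,j}\lesssim\tau^{2+c_v+1\{j\in v\}},\qquad\Omega_{A,B}\lesssim\tau^{4+2c_v+1\{v=u\}}.\tag{2.6}$$

We have $2+c_v\ge\alpha|v|$, with equality only for critical $v$. Also $\langle h\rangle\asymp\prod_i\tau_i^i$ and $h_{j_r}\asymp\prod_{i\ge r}\tau_i$. Hence (2.6) implies every assertion but the last.

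The difference $\Delta_uf$ is a signed sum of differences $\Delta_vf$. Each of these is $O(\tau)$, and mollification shows that it vanishes unless the box spanned by its arguments meets $\Sigma_v$. Therefore

$$\int H_h^{(p)}\,d\xi_{-v}\lesssim\tau^p\int1\{\operatorname{dist}(\xi,\Sigma_v)\le s\tau\}\,d\xi_{-v}.$$

This gives the first bound in (2.6), and the second when $j\notin v$. If $j\in v$, Lemma 2.2 shows that the linear form $\xi_j$ is independent of the normals of each face of $\Sigma_v$ of codimension $c_v$. This gains a factor $\tau$, uniformly in $z$. The other faces already have codimension at least $c_v+1$.

For the third bound, let $(p,q)$ and $(p',q')$ be the coordinates of $\xi^{(1)}$ and $\xi^{(4)}$ in $A\cap v$ and $B\cap v$. Let $z^i$ be the coordinates of $\xi^{(i)}$ outside $v$. Drop the constraints outside $v$, and integrate out $\xi^{(2)}_v$ and $\xi^{(3)}_v$, which cancels $\langle h\rangle^{-2}$. Then $\Omega_{A,B}$ is bounded by a multiple of $\tau^4$ times the volume of the set on which

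$$(p,q,z^1),\quad(p,q',z^2),\quad(p',q,z^3),\quad(p',q',z^4)$$

are all within $O(\tau)$ of $\Sigma_v$. Fix four faces of $\Sigma_v$, with normal spaces $\mathcal N_1,\dots,\mathcal N_4$. The corresponding volume is $O(\tau^\rho)$, where $\rho$ is the rank of the linear forms obtained by applying $\mathcal N_i$ to the $i$th point. The first and fourth points have no variable in common, so $\rho\ge2c_v$.

Suppose that $v=u$ and $\rho=2c_u$. Then all four faces have codimension $c_u$. The forms from $\mathcal N_1$ and $\mathcal N_4$ span all the forms, and so do those from $\mathcal N_2$ and $\mathcal N_3$. Comparing variables, each $(n_A,n_B,n_0)\in\mathcal N_2$ has $n_0=0$ and $(n_A,0,0)\in\mathcal N_1$. The same holds with the indices 1 and 2 exchanged, so $(n_A,0,0)\in\mathcal N_2$. Thus

$$\mathcal N_2=(\mathcal N_2\cap\mathbb R^A)\oplus(\mathcal N_2\cap\mathbb R^B),$$

contrary to Lemma 2.2. This proves (2.6).

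Finally, let $u$ be critical and take a face of $\Sigma_u$ of codimension $c_u$. Near it, $f(p+z)=f(p)+\varphi(z)$ with $\varphi$ positively homogeneous and $\partial_u\varphi\ne0$. So $|\Delta_u\varphi|$ is bounded below on some open set of pairs of small norm. Scale this set by $\tau$ and translate it along a compact piece of the face. This gives $\Omega_u(\tau,\dots,\tau)\gtrsim\tau^{2+c_u}=\tau^{\alpha|u|}$, so some $\delta\in\mathcal D$ has $\delta_d=0$. □

We define $\kappa+1$ as the largest number of vanishing entries of a vector $\delta$ in (2.5), over all $u$ and all orderings. The bound on $\kappa$ in Theorem 2.1 is then immediate.

Under B1′ we need to vary the box. Let $\Omega_u^D$ correspond to $[-D,D]^s$. The function $\langle h\rangle\Omega^D_u(h)$ is piecewise polynomial in $(h,D)$. For a fixed ordering it is thus a single polynomial for $h\in\mathcal C_\eta$ and large $D$. It is also nonnegative and nondecreasing in $D$. Lagrange interpolation in $D$ gives $C$ and $D_1$ such that

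$$\Omega_u^D(h)\lesssim D^C\,\Omega_u^{D_1}(h),\qquad D\ge D_1.\tag{2.7}$$

Passing from $h$ to $h^+$ as in Lemma 2.3 extends (2.7) to all small $h$. Consequently the same sets $\mathcal D$ serve for all sufficiently large boxes, and we use them to define $\kappa$. Such boxes also have the same numbers $c_u$ as $\mathbb R^s$.

### 2.2. The order of the variance

Let $P_{j,k}$ average the $j$th variable over intervals of depth $k$, with $P_{j,-1}:=0$. Every $F\in L^2[0,1]^s$ is the orthogonal sum of its *levels*

$$F_l:=\prod_{j=1}^s(P_{j,l_j}-P_{j,l_j-1})F,\qquad l\in\mathbb Z_+^s.$$

Write $|l|:=\sum_jl_j$ and $\|F\|_{>q}^2:=\sum_{|l|>q}\|F_l\|^2$.

We recall the basic facts from [14, 16]. The errors $\mathcal E(F_l)$ are uncorrelated, and they vanish for $|l|\le m-t$. Moreover,

$$\mathbb E[F_l(U^{i'})\mid U^i]=\gamma_l(i,i')F_l(U^i).\tag{2.8}$$

Here $\gamma_l(i,i')$ is a product over the $j$ with $l_j>0$. The $j$th factor is $1$, $-1/(b-1)$ or $0$ according as the two points share at least $l_j$, exactly $l_j-1$, or fewer leading digits in coordinate $j$. For $|l|>m-t$ and fixed $i$, at most $b^{t+s}$ of these products are nonzero. Hence

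$$\operatorname{Var}[\mathcal E(F)]\le b^{t+s}N^{-1}\|F\|^2_{>m-t}.\tag{2.9}$$

For $k\in\mathbb Z_+^u$, let $U$ be uniform. Given $U$, let the $U_j'$, $j\in u$, be independent and uniform in the intervals of depth $k_j$ containing $U_j$. Applying the two-sample formula for a variance in each coordinate gives

$$V_u(k;F):=\sum_{l:\ l_j>k_j,\ j\in u}\|F_l\|^2=2^{-|u|}\,\mathbb E|\Delta_uF(U,U')|^2.\tag{2.10}$$

From now on $F:=f\circ\Psi$. Under B1 let $K:=[0,1]^s$. Under B1′ let $K:=[b^{-n},1-b^{-n}]^s$, with $n$ large and fixed. In both cases $\Psi$ is bi-Lipschitz on $K$, and we apply Section 2.1 to the box $\Psi(K)$. Put $F^K:=F1_K$ and $L:=\lfloor m^{1/4}\rfloor$.

Call a level $l$ *regular* if

- $m-t<|l|\le m+L$,
- no $l_j$ lies in $(L,M]$, and
- the set $\{j:l_j>M\}$ is critical.

**LEMMA 2.5.** *For $q\ge1$,*

$$\|F\|_{>q}^2\lesssim b^{-\alpha q}q^\kappa,\qquad\sum_{|l|>m-t,\ l\text{ not regular}}\|F_l\|^2=o(b^{-\alpha m}m^\kappa),\tag{2.11}$$

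*and the same holds for $F^K$. Under B1′ we also have $\|F-F^K\|^2_{>q}\le\epsilon_nb^{-\alpha q}q^\kappa$, where $\epsilon_n\to0$ as $n\to\infty$.*

*Proof.* Consider $F^K$ first. Fix a large $k_0$, exceeding $n$ under B1′. Given $l$, let $u:=\{j:l_j>k_0\}$, which is nonempty for all but finitely many $l$. Order $u$ by decreasing $l_j$, and define the *gaps* $n_i:=l_{j_i}-l_{j_{i+1}}$, with $l_{j_{d+1}}:=0$. By (2.10) and (2.5),

$$\|F^K_l\|^2\le V_u(l_u-1;F^K)\lesssim\Omega_u(Cb^{-l_u})\lesssim b^{-\alpha|l|}\sum_{\delta\in\mathcal D}b^{-\sum_i\delta_in_i}.\tag{2.12}$$

Fix $\delta$, and call a gap *free* if $\delta_i=0$. The sum over the other gaps converges geometrically. Once these and $|l|$ are fixed, the free gaps have $O(|l|^\kappa)$ possible values. This proves the first estimate.

For the second, the following terms contribute $o(b^{-\alpha m}m^\kappa)$:

- those with $|l|>m+L$;
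- those with a nonfree gap exceeding $L/s$;
- those with at least two free gaps, one of which is at most $M$, since there are then only $O(Mm^{\kappa-1})$ choices.

In every remaining term with $|l|>m-t$ there is a free gap, and all free gaps exceed $M$. Let $i$ be the last free index. Then $v_i$ is critical, $l_j>M$ on $v_i$, and $l_j\le L$ elsewhere. So $l$ is regular.

It remains to bound $F-F^K$ under B1′, since (2.11) for $F$ then follows from the triangle inequality. Partition $(0,1)$ into the maximal $b$-adic intervals whose closures avoid $0$ and $1$. There are boundedly many of each depth, and the length of each is comparable to its distance from $\{0,1\}$. Let $\Lambda$ be a product of such intervals, with depths $\mu_j$.

Fix $\theta>0$. By B1′ there is $D=b^p\asymp|\Lambda|^{-\theta}$, with $D\ge D_1$, such that $\Psi(\Lambda)\subset[-D,D]^s$ and $b^{-\mu_j}\Psi_j'\in[1/D,D]$ on $\Lambda$. Given $l$, put $k_j:=l_j-1-\mu_j-p$ and $u:=\{j:k_j>k_0\}$. By (2.10) and (2.7),

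$$\|(F1_\Lambda)_l\|^2\le|\Lambda|D^{3s}\Omega_u^D(b^{-k_u})\lesssim|\Lambda|D^{C}\Omega_u^{D_1}(b^{-k_u}).$$

If $u=\emptyset$ we use the bound $O(|\Lambda|D^2)$ instead. Each pair $(u,k_u)$ arises from $O((1+|\mu|+p)^s)=O(D)$ levels. Also, $|l|>q$ implies $|k_u|>q-|\mu|-sp-O(1)$. Summing as above yields

$$\|F1_\Lambda\|^2_{>q}\lesssim|\Lambda|^{1-\alpha}D^{C'}b^{-\alpha q}q^\kappa,$$

where $C'$ does not depend on $\theta$. Since $\alpha<1$, the square roots are summable over $\Lambda$ when $\theta$ is small. The function $F-F^K$ corresponds to a tail of this series. □

The *fine part* of a level $l$ is obtained by replacing with zero each entry that is at most $M$.

**LEMMA 2.6.** *For large $m$, $\tilde\sigma_N^2\gtrsim N^{-1-\alpha}m^\kappa$ on every sample path.*

*Proof.* Let $F^\lambda$ be the sum of the levels with fine part $\lambda$. For large $m$, every cube of depth $M$ contains the same number of points. Given $\mathcal G$, each point is uniform in its cube. Thus $\mathcal E(F^0)=0$, $\mathbb E[\mathcal E_N\mid\mathcal G]=0$, and

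$$\sum_i\mathbb E[F^\lambda(U^i)^2\mid\mathcal G]=N\|F^\lambda\|^2.$$

If $\lambda_j>0$, then $F^\lambda(U^i)$ averages to zero over the permutation acting on digit $\lambda_j$ of $U_j^i$. It follows that $F^\lambda(U^i)$ and $F^{\lambda'}(U^{i'})$ are conditionally orthogonal when $\lambda\ne\lambda'$. By C1, they are also conditionally orthogonal when $\lambda=\lambda'$, $i\ne i'$ and $\sum_{\lambda_j>0}(\lambda_j-1)\ge m+t'$. Hence

$$\tilde\sigma_N^2\ge N^{-1}\sum_{l\in\mathcal L}\|F_l\|^2,\qquad\mathcal L:=\Big\{l:\sum_{l_j>M}(l_j-1)\ge m+t'\Big\}.\tag{2.13}$$

Choose $u$, an ordering and $\delta\in\mathcal D$ such that $Z:=\{i:\delta_i=0\}$ has $\kappa+1$ elements. Let $v:=v_{\max Z}$. Let $\mathcal K$ be the set of vectors $k=\sum_{i\in Z}n_i1_{v_i}$ with integers $n_i>M$ and $m+t'\le|k|<m+t'+s$. Then $|\mathcal K|\gtrsim m^\kappa$.

Take $k\in\mathcal K$ and $h:=\eta b^{-k}\in(0,\varepsilon]^v$. Since $\Delta_uf$ is a signed sum of differences $\Delta_vf$, (2.5) gives

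$$\Omega_v(h)\gtrsim\Omega_u(h,\varepsilon,\dots,\varepsilon)\gtrsim\langle h\rangle^\alpha,$$

with constants independent of $\eta$. Discard from the integral $\Omega_v(h)$ those pairs for which some $\xi_j$ and $\zeta_j$ lie in the images of different intervals of depth $k_j$. For such a pair, $\xi_j$ is within $h_j$ of one of at most $b^{k_j}$ division points. By (2.4), the discarded part is at most

$$\sum_{j\in v}b^{k_j}\Omega_{v,j}(h)\lesssim\eta\langle h\rangle^\alpha.$$

Fix $\eta$ so small that half of the integral remains. Then (2.10) gives $V_v(k;F)\gtrsim b^{-\alpha m}$, and so

$$\sum_{k\in\mathcal K}V_v(k;F)\gtrsim b^{-\alpha m}m^\kappa.$$

Each level in this sum belongs to $\mathcal L$ and is counted at most $(|l|-m+1)^s$ times. By (2.11), for a large constant $C$ the levels with $|l|>m+C$ account for at most half of the lower bound. The others are counted boundedly often. Thus $\sum_{l\in\mathcal L}\|F_l\|^2\gtrsim b^{-\alpha m}m^\kappa$, and (2.13) completes the proof. □

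### 2.3. Conditional central limit theorem

Let $\mathcal E'$ be the sum of $\mathcal E(F_l^K)$ over the regular levels. Let $\lambda$ be the fine part of a regular level, and let $u$ be its support. A *box of shape* $\lambda$ is a product $R=\prod_{j\in u}R_j$ whose *sides* $R_j$ have depth $\lambda_j-1$. Put

$$X_R:=\frac1N\sum_{i:\ U_u^i\in R}\ \sum_lF_l^K(U^i),$$

where $l$ runs over the regular levels with fine part $\lambda$. Then $\mathcal E'=\sum_RX_R$. Given $\mathcal G$, these variables have two properties:

- **(P1)** $X_R$ depends only on the permutations $\pi_{j,J}$ with $j\in u$, $J\supset R_j$ and $J$ of depth at least $M$.
- **(P2)** $X_R$ averages to zero over $\pi_{j,R_j}$, for each $j\in u$.

Indeed, the permutations attached to intervals strictly containing the sides decide which points fall in $R$. The permutation $\pi_{j,R_j}$ then makes digit $\lambda_j$ of each such point uniform.

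List the pairs $(j,J)$ in order of increasing depth. Let $Y_r$ be the sum of $X_R$ over the boxes whose last side in this list is the $r$th pair. By (P1) and (P2), the $Y_r$ are martingale differences given $\mathcal G$.

Write $\preceq$ for an inequality that holds up to a factor $Cb^{CL}$. Such a factor absorbs powers of $m$, and in particular the number of shapes.

**LEMMA 2.7.** *On every sample path,*

$$\sum_r\mathbb E[Y_r^4\mid\mathcal G]+\operatorname{Var}\Big[\sum_rY_r^2\ \Big|\ \mathcal G\Big]\preceq b^{-M/4}N^{-2-2\alpha}.$$

*Proof.* With $U,U'$ as in (2.10) for $k=\lambda_u-1$, define

$$a(R):=N^{(\alpha-1)/2}\,\mathbb E\big[|\Delta_uF^K(U,U')|\ \big|\ U_u\in R\big].$$

We have $|\lambda|=m+O(L)$, so the number of points with $U_u^i\in R$ is $\preceq1$. For a regular level with fine part $\lambda$, the projections in the coordinates outside $u$ have kernels bounded by $b^L$. Hence $|F_l^K|\preceq N^{(1-\alpha)/2}a(R)$ over $R$, and

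$$|X_R|\preceq N^{-(1+\alpha)/2}a(R).\tag{2.14}$$

For a fixed shape and a partition $u=A\cup B$ into nonempty sets, view $a$ as a matrix with rows $R_A$ and columns $R_B$. Let $\|a\|_{A,B}$ be its operator norm. We claim that, for every $j\in u$ and every $J$ of depth $M$,

$$\sum_Ra(R)^2\preceq1,\qquad\sum_{R:\ R_j\subset J}a(R)^2\preceq b^{-M},\qquad\|a\|_{A,B}\preceq b^{-M/4}.\tag{2.15}$$

To see this, put $h:=Cb^{-\lambda_u}$. By Jensen's inequality, for $p=1,2$,

$$a(R)^p\lesssim N^{p(\alpha-1)/2}\langle h\rangle^{-1}\int_{\xi_u\in\Psi_u(R)}H_h^{(p)}(\xi)\,d\xi.$$

The first two claims now follow from the first two bounds in (2.4), since $J$ contains $b^{\lambda_j-1-M}$ possible sides. The third follows from

$$\|a\|^4_{A,B}\le\operatorname{tr}\big((aa^\top)^2\big)\lesssim N^{2\alpha-2}\langle h\rangle^{-2}\Omega_{A,B}(h)\preceq b^{-M}.$$

Expand the variance in the lemma as a sum of terms

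$$\operatorname{Cov}[X_{R^1}X_{R^2},X_{R^3}X_{R^4}\mid\mathcal G],$$

where $R^1,R^2$ have the same last side, and so do $R^3,R^4$. By (P1) and (P2), a term vanishes unless every side of every box contains the side, in the same coordinate, of one of the other three. So in each coordinate every side that is minimal under inclusion occurs at least twice. There are two possibilities for a coordinate that carries sides:

- The sides form one pair of equal intervals, or two such pairs that are disjoint.
- There are at least three sides, two of which are equal and contained in the others. We call such a coordinate *nested*.

Fix the four shapes and the pattern of these relations in every coordinate. By (2.14), it suffices to show that the sum of $\prod_ia(R^i)$ over the contributing terms is $\preceq b^{-M/4}$.

We sum one coordinate at a time. For a pair of equal sides, the Cauchy–Schwarz inequality replaces each of the two arrays by its $\ell^2$ norm over that side. In a nested coordinate the remaining sides are determined by the minimal pair. Their arrays can be replaced by the maximum over that side, which is at most the $\ell^2$ norm. There are three cases.

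*Case 1: some coordinate is nested.* Sum over it last, and keep the maximum for one of the remaining sides. By the first two bounds in (2.15), the total is $\preceq b^{-M/2}$.

*Case 2: no coordinate is nested, and $R^1\ne R^2$.* Let $A$ be the set of coordinates in which $R^1$ is paired with $R^2$. It is nonempty, because these boxes share their last side. One of them, say $R^2$, has a nonempty set $B$ of further coordinates. Summing $a(R^1)a(R^2)$ over the common sides is a matrix product. The result is an array whose $\ell^2$ norm is $\preceq b^{-M/4}$, by the first and third bounds in (2.15). Each remaining index is shared by exactly two of the three remaining arrays. Repeated use of Cauchy–Schwarz bounds the total by the product of their $\ell^2$ norms, which is $\preceq b^{-M/4}$.

*Case 3: no coordinate is nested, and $R^1=R^2$.* Then $R^3=R^4$. By (P1), the covariance vanishes unless $R^1_j$ and $R^3_j$ lie in a common interval of depth $M$ for some $j$. By (2.15), the total is $\preceq b^{-M}$.

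In the expansion of $\sum_r\mathbb E[Y_r^4\mid\mathcal G]$ the same vanishing rule applies, and all four boxes share a side. So only Case 1 occurs. □

*Proof of Theorem 2.1.* Since $\sigma_N^2=\mathbb E[\tilde\sigma_N^2]$, part 1 and the bound $\tilde\sigma_N\gtrsim\sigma_N$ follow from (2.9) and Lemmas 2.5 and 2.6.

For (2.3) we use the inequality of Heyde and Brown [5]. If martingale differences $Y_r$ have total variance one, then

$$\sup_z\Big|P\Big(\sum_rY_r\le z\Big)-\Phi(z)\Big|\le C\Big(\sum_r\mathbb E[Y_r^4]+\operatorname{Var}\Big[\sum_rY_r^2\Big]\Big)^{1/5}$$

with an absolute constant $C$. The version with conditional variances in place of $Y_r^2$ is equivalent, because the two sums differ by a martingale with second moment at most $\sum_r\mathbb E[Y_r^4]$.

Let $\sigma'$ and $\sigma''$ be the conditional standard deviations of $\mathcal E'$ and $\mathcal E_N-\mathcal E'$. Fix $\theta\in(0,1/2)$. By (2.9) and Lemmas 2.5 and 2.6, we can choose $K$ so that, for large $m$, the event $\{\sigma''\le\theta\tilde\sigma_N\}$ has probability at least $1-\theta$. On this event $|\sigma'/\tilde\sigma_N-1|\le\theta$ and $\sigma'\gtrsim N^{-(1+\alpha)/2}$.

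Since $L=o(M)$, Lemma 2.7 and the Heyde–Brown inequality show that the conditional distribution function of $\mathcal E'/\sigma'$ tends to $\Phi$, uniformly on this event. By Chebyshev's inequality, the supremum in (2.3) is there at most $O(\theta^{2/3})+o(1)$. Letting $\theta\to0$ proves part 2.

Under the hypotheses of part 3, $F_l=0$ for every regular level with an entry in $[1,L]$, because its support strictly contains a critical set. By Lemma 2.5, $\mathcal E_N$ therefore differs by a term of variance $o(\sigma_N^2)$ from a sum of errors $\mathcal E(F_l)$ in which all nonzero entries of $l$ exceed $M$. These errors are conditionally orthogonal, and (2.8) holds for them given $\mathcal G$ as well.

In a digital net or a $(0,m,s)$-net, all occupied elementary intervals with given depths contain the same number of points. Hence $\sum_{i'}\gamma_l(i,i')$ does not depend on $i$, and

$$\operatorname{Var}[\mathcal E(F_l)\mid\mathcal G]=N^{-1}\|F_l\|^2\sum_{i'}\gamma_l(1,i')$$

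is deterministic. It follows that $\tilde\sigma_N/\sigma_N\to1$ in probability. □

## 3. Two-stage stochastic programs

We now consider (1.1). Assume that $X$ is nonempty, compact and convex, that recourse is complete, and that the second stage is dual feasible. By duality,

$$G(x,\xi)=c^\top x+\max_k\ (v^k)^\top\big(\bar h(\xi)-T(\xi)x\big),$$

where the $v^k$ are the vertices of the dual polyhedron. Let $x^*$ be any optimal solution and put $f:=G(x^*,\cdot)$. The quantities $\alpha$, $\kappa$, $\sigma_N$ and $\tilde\sigma_N$ refer to this $f$, and $\mathcal E_N=\hat g_N(x^*)-\nu^*$.

A *kink* is a common facet of two maximal regions on which $f$ is affine, provided it meets the interior of $\Xi$. It *involves* the variables in which its normal vector is nonzero.

**THEOREM 3.1.** *Suppose that $f$ is nonconstant on $\Xi$ and that Assumptions C1 and either B1 or B1′ hold. Suppose also that one of the following holds:*

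*(a) $T$ is deterministic;*

*(b) $\alpha\le1$, $g$ has a second-order Taylor expansion at $x^*$, and $g(x)\ge\nu^*+c_0\|x-x^*\|^2$ on $X$ for some $c_0>0$.*

*Then $\hat\nu_N-\nu^*=\mathcal E_N+o_P(\sigma_N)$, and*

$$\frac{\hat\nu_N-\nu^*}{\tilde\sigma_N}\xrightarrow{d}\mathrm{Normal}(0,1).\tag{3.1}$$

*The ratio of $|\hat\nu_N-\nu^*|$ to $N^{-(1+\alpha)/2}(\log N)^{\kappa/2}$ is bounded away from zero and infinity in probability. Under the hypotheses of part 3 of Theorem 2.1, $\tilde\sigma_N$ may be replaced by $\sigma_N$ in (3.1).*

*Proof.* The ratio $\tilde\sigma_N/\sigma_N$ is bounded below and has second moment one. By Theorem 2.1, it is therefore enough to show that the nonnegative quantity $\hat g_N(x^*)-\hat\nu_N$ is $o_P(\sigma_N)$.

*Case (a).* Let $C_1,\dots,C_r$ be the maximal full-dimensional regions of $\Xi$ on which $f$ is affine, with $f=\ell_i$ on $C_i$. Let $p_i$ be the probability of $C_i$, and let $\hat p_i:=\hat P(C_i)$, where $\hat P$ is the empirical distribution of the scenarios. Define

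$$\theta_i(x):=\max_k\ (c-T^\top v^k)^\top(x-x^*),$$

the maximum being over the vertices that produce the function $\ell_i$ at $x^*$. Then $G(x,\xi)\ge\ell_i(\xi)+\theta_i(x)$ for all $i$ and $\xi$. For $\xi$ in the interior of $C_i$, the number $\theta_i(x)$ is the directional derivative of $G(\cdot,\xi)$ at $x^*$ along $x-x^*$. Optimality of $x^*$ thus gives $\sum_ip_i\theta_i(x)\ge0$ on $X$. If $r=1$, it follows that $\hat\nu_N=\hat g_N(x^*)$. Assume then that $r\ge2$.

Fix $x\in X$ and let $\omega:=\max_i\theta_i(x)-\min_i\theta_i(x)$. Any two regions are joined by a chain of regions sharing kinks. So some $C_i$ and $C_{i'}$ that share a kink have $\theta_{i'}(x)-\theta_i(x)\ge\omega/r$. For $\eta>0$ let

$$S_{ii'}:=\{\xi\in C_i:\ell_i(\xi)-\ell_{i'}(\xi)\le\eta\}.$$

On this strip, $G(x,\xi)\ge f(\xi)+\theta_i(x)+(\omega/r-\eta)_+$. Averaging over the scenarios gives

$$\hat g_N(x)-\hat g_N(x^*)\ge-\omega\|\hat p-p\|_1+(\omega/r-\eta)_+\hat P(S_{ii'}).$$

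Suppose that $\hat P(S_{ii'})\ge2r\|\hat p-p\|_1$ for all pairs sharing a kink. Then the right side is nonnegative when $\omega\ge2r\eta$. Since $x$ was arbitrary,

$$\hat g_N(x^*)-\hat\nu_N\le2r\eta\|\hat p-p\|_1.\tag{3.2}$$

Let $w$ be the largest number of variables involved in a kink. We claim that

$$\mathbb E\|\hat p-p\|_1^2\lesssim\beta_N^2:=N^{-1-1/w}m^{s-1}.\tag{3.3}$$

Apply (2.10) to $1_{C_i}\circ\Psi$. The region $C_i$ is cut out of $\Xi$ by hyperplanes of kinks. If the mixed difference is nonzero, then for each $j\in u$ some edge of the box in direction $j$ crosses one of these hyperplanes. Fix one of the boundedly many choices of edges and hyperplanes. The $j$th crossing has probability at most $b^{-k_j}$ given all the other coordinates, and it depends only on the variables in its hyperplane.

Select $j$ with the largest $k_j$, delete the variables of its hyperplane, and repeat. Each selected coordinate is absent from the crossings selected earlier, so their probability bounds multiply. The selected $k_j$ sum to at least $|k|/w$. Hence level $l$ of $1_{C_i}\circ\Psi$ has squared norm $O(b^{-|l|/w})$, and (2.9) gives (3.3).

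Take $\eta:=\lambda\beta_N$ with $\lambda\ge1$ fixed. The density of $\xi$ is locally bounded below, so $P(S_{ii'})\gtrsim\eta$ for large $m$. By (2.9), $\operatorname{Var}[\hat P(S_{ii'})]\lesssim P(S_{ii'})/N$, and we have $N\eta\ge\lambda$. By Chebyshev's inequality and (3.3), with probability $1-O(1/\lambda)$ the condition for (3.2) holds and $\|\hat p-p\|_1\le\eta$. Therefore

$$\hat g_N(x^*)-\hat\nu_N=O_P(\beta_N^2).$$

If $w=1$, then $\beta_N^2=o(N^{-3/2})=o(\sigma_N)$. If $w\ge2$, let $u$ be the variables of a kink that involves $w$ of them. Across that kink, $\partial_uf$ is a nonzero multiple of the derivative of order $w-2$ of a Dirac mass in the normal variable. So $c_u=1$ and

$$\alpha\le3/w.\tag{3.4}$$

Since $1+1/w>(1+3/w)/2$, again $\beta_N^2=o(\sigma_N)$.

*Case (b).* For a fixed direction $d$, the functions

$$\varphi_N:=N^{1/2}\big[G(x^*+N^{-1/2}d,\Psi(\cdot))-G(x^*,\Psi(\cdot))\big]$$

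converge in $L^2$ to the directional derivative, by dominated convergence. Hence $\|\varphi_N\|_{>m-t}\to0$. By (2.9), $Z_N(d):=N^{1/2}\mathcal E(\varphi_N)\to0$ in probability.

The functions

$$B_N(d):=N[g(x^*+N^{-1/2}d)-\nu^*]-N^{1/2}\nabla g(x^*)^\top d$$

converge locally uniformly, and $Z_N+B_N$ is convex. Random convex functions that converge pointwise in probability to a finite function converge uniformly in probability on compact sets [17]. Thus $z_N:=\sup_{\|d\|\le1}|Z_N(d)|\to0$ in probability.

When $z_N<c_0$, we have $\hat g_N(x)>\hat g_N(x^*)$ at every point of $X$ at distance $N^{-1/2}$ from $x^*$. By convexity the minimum lies within that distance. So $\hat g_N(x^*)-\hat\nu_N\le z_N/N$, which is $o_P(\sigma_N)$ because $\alpha\le1$. □

**COROLLARY 3.2.** *Assume the hypotheses of Theorem 3.1.*

1. *Under B1, the error has order $N^{-3/2}$ if and only if $f$ is additive on $\Xi$.*
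2. *If a kink involves at least four variables, the error is not $O_P(N^{-1+\delta})$ for any $\delta<1/8$.*
3. *If a kink involves all $s\ge2$ variables, the error has order $N^{-1/2-3/(2s)}$. If moreover the nets are digital or have $t=0$, then (3.1) holds with $\sigma_N$.*
4. *Solve (1.2) a fixed number $R\ge2$ of times, with the same random permutations for the first $M$ digits and independent ones for the other digits. The Student interval with $R-1$ degrees of freedom, built from the $R$ optimal values, has asymptotically its nominal coverage for $\nu^*$.*

*Proof.* If $f$ is additive, then $\alpha=2$ and the critical sets are singletons, so $\kappa=0$. Conversely, if $\alpha=2$, then by (3.4) every kink involves one variable. So $f$ is continuous and affine on each cell of a rectangular grid. Its mixed second differences vanish on each cell and hence everywhere, which means that $f$ is additive.

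Part 2 follows from (3.4). In part 3, every proper subset has $(2+c_u)/|u|>3/s$, so the full set is the only critical set.

In part 4, the $R$ errors $\mathcal E_N$ are conditionally independent given $\mathcal G$ and share the same $\tilde\sigma_N$. By (2.3) and Theorem 3.1, the errors of the optimal values, divided by $\tilde\sigma_N$, converge jointly to independent standard normal variables. The common scale cancels in the Student statistic. □

## 4. Examples

In this section $\xi$ is uniform on $[0,1]^s$. Each function below is a nonnegative maximum of affine functions. It is therefore the value of a second stage with one recourse variable, and gives an instance of (1.1) in which $X$ is a single point.

### 4.1. Parallel paths

Split the variables into $r\ge2$ blocks of sizes $d_1\ge\dots\ge d_r$, and let $f$ be the largest block sum. This is the completion time of $r$ parallel sequences of tasks.

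Suppose that $u$ meets $q\ge2$ blocks. Where these $q$ sums are not all maximal, $f$ is locally independent of some variable in $u$. On the other hand, $\partial_1\cdots\partial_q\max(y_1,\dots,y_q)$ is nonzero, since the mixed difference over a cube $[a,a+\tau]^q$ is $\pm\tau$. Further partial derivatives cannot annihilate a nonzero distribution supported on the diagonal. So $c_u=q-1$. Sets within one block are not critical, and

$$\alpha=\min_{2\le q\le r}\frac{q+1}{d_1+\dots+d_q}.$$

For $f=\max_j\xi_j$ this gives $\sigma_N^2\asymp N^{-2-1/s}$. Every kink involves only two variables, but the rate is decided by the line on which all the kinks meet.

Logarithmic factors also occur. For $f=\max(\xi_1+\xi_2,\xi_3,\dots,\xi_s)$ with $s\ge3$, we have $\alpha=1$. The critical sets are the strict supersets of $\{1,2\}$, so $\kappa\le s-3$.

Take $h_1=h_2=h_3\ll h_4\le\dots\le h_s\ll1$. Consider the pairs for which, for each $j\ge4$, $\xi_j$ is below and $\zeta_j$ is above all corner values of the first two block sums. The full mixed difference then equals $\Delta_{\{1,2,3\}}\max(\xi_1+\xi_2,\xi_3)$. These pairs give $\Omega_{\{1,\dots,s\}}(h)\gtrsim\langle h\rangle$. Hence some $\delta$ in (2.5) has $\delta_3=\dots=\delta_s=0$, and

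$$\sigma_N^2\asymp N^{-2}(\log N)^{s-3}.$$

### 4.2. Failure of the ordinary central limit theorem

The results on optimal values in [6] assume that $\mathcal E_N/\sigma_N$ is asymptotically standard normal. The next result shows that this can fail for a linear program.

**PROPOSITION 4.1.** *Let $f(\xi)=\max(\xi_1+\xi_2+\xi_3,\ \xi_4,\ |2\xi_5-1|)$. There are digital nets in base 2 satisfying Assumption C1 for which $\mathcal E_N/\sigma_N$ does not converge to $\mathrm{Normal}(0,1)$ along any subsequence.*

*Proof.* The largest number of variables in a kink is four, so $c_{\{1,\dots,5\}}\ge2$. It follows that $\alpha=3/4$, that all critical sets have four elements, and that $\kappa=0$.

Let $t,t'$ be the parameters of a five-dimensional Sobol' sequence, and let $\mathcal P$ be its first $2^{m-1}$ points. Put $n:=\lceil(m+t')/4\rceil$. No two points of $\mathcal P$ share $n$ digits in each of the first four coordinates.

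Fix an integer $p$, to be chosen below. Among the first $2^{4(n+p)+2+t}$ points of the sequence there is a point

$$z\in[0,2^{-n-p})^4\times[1/2,3/4).$$

Since $0\in\mathcal P$, we have $z\notin\mathcal P$. We use the net $\mathcal P\cup(\mathcal P\oplus z)$, where $\oplus$ is digitwise addition. It is a digital $(t+1,m,5)$-net. It lies among the first $2^{m+O(1)}$ Sobol' points, so it satisfies C1.

Let $S$ be the product of the signs of the two permutations that act on the second digit of coordinate 5. We show that

$$\mathbb E[S\mathcal E_N^2]\le-c_1\sigma_N^2\tag{4.1}$$

for some $c_1>0$ and all large $m$.

Flipping all the permutations for one digit of one coordinate preserves both $S$ and the law of the scrambling. Hence $\mathbb E[S\,\mathcal E(f_l)\mathcal E(f_{l'})]=0$ for $l\ne l'$. If $l_5\le1$, then $\mathcal E(f_l)$ is independent of $S$. If $l_5\ge3$, average $\mathcal E(f_l)^2$ over the permutations for digit $l_5$ of coordinate 5. Only pairs of points with the same first digit in that coordinate remain, and each such pair uses only one of the two permutations in $S$. Therefore

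$$\mathbb E[S\mathcal E_N^2]=\sum_{l:\ l_5=2}\mathbb E[S\,\mathcal E(f_l)^2].$$

The function $f$ is invariant under $\xi_5\mapsto1-\xi_5$. So when $l_5=2$, the level $f_l$ is a function of $\xi_1,\dots,\xi_4$ times $\chi(\xi_5)$, where $\chi$ is $-1$ raised to the sum of the first two digits. If $U$ and $U'$ are the scrambled images of two points that differ by $z$, then $\chi(U_5')=-S\chi(U_5)$.

Suppose that also $l_1,\dots,l_4\le n+p$. Then $f_l(U)+f_l(U')=(1-S)f_l(U)$. Thus $\mathcal E(f_l)=0$ on $\{S=1\}$, and the term equals $-\operatorname{Var}[\mathcal E(f_l)]$. If moreover $l_1,\dots,l_4>n$, this variance is $\|f_l\|^2/N$ by (2.8). Bounding the other levels by (2.9), we obtain

$$N\,\mathbb E[S\mathcal E_N^2]\le-V+C\vartheta,$$

where $C$ does not depend on $p$ and

$$V:=\sum_{l_5=2,\ l_1,\dots,l_4>n}\|f_l\|^2,\qquad\vartheta:=\sum_{l_5=2,\ |l|\ge m-t,\ \max_jl_j>n+p}\|f_l\|^2.$$

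In (2.12) only the fourth gap can be free. Each level in $\vartheta$ has either $|l|>m+p$ or a nonfree gap larger than $p/8$. So $\vartheta\le\epsilon_pN^{-3/4}$, with $\epsilon_p\to0$ as $p\to\infty$.

To bound $V$ from below, note that

$$\int f\chi\,d\xi_5=\psi\big(\max(\xi_1+\xi_2+\xi_3,\xi_4)\big),\qquad\psi'(a)=-a\ \text{ on }[0,1/2].$$

The number of four-dimensional cubes of depth $n$ whose lower corner satisfies $\xi_1+\xi_2+\xi_3=\xi_4=a\in[1/8,1/4]$ is of order $2^{3n}$. On such a cube, in rescaled coordinates $y\in[0,1]^4$, the function above equals

$$\psi(a)-a2^{-n}\max(y_1+y_2+y_3,y_4)+O(2^{-2n}).$$

The fourfold mixed difference of this maximum is not identically zero. By (2.10), $V\gtrsim2^{3n}2^{-4n}2^{-2n}\asymp N^{-3/4}$, with a constant independent of $p$. Choosing $p$ large proves (4.1), since $\sigma_N^2\asymp N^{-7/4}$.

Let $\rho_N:=\tilde\sigma_N/\sigma_N$. By (2.3), the characteristic function of $\mathcal E_N/\sigma_N$ at $\theta$ is $\mathbb E[\exp(-\theta^2\rho_N^2/2)]+o(1)$. A standard normal limit along a subsequence would force $\rho_N^2\to1$ in probability. Since $\mathbb E[\rho_N^2]=1$, the convergence would also hold in $L^1$. As $S$ is $\mathcal G$-measurable, we would get

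$$\mathbb E[S\mathcal E_N^2]/\sigma_N^2=\mathbb E[S\rho_N^2]\to\mathbb E[S]=0,$$

contrary to (4.1). □

## 5. Conclusions

For the distributions and nets considered here, the rate of convergence of the optimal value is determined by the supports of the mixed derivatives of the cost at an optimal decision. When the technology matrix is deterministic, the pointwise rate and asymptotic law carry over to the optimal value, even for degenerate problems with many solutions. This answers, in that setting, the questions on smoothness, finiteness and uniqueness raised in [6]. The form of the CLT has to change, because the limiting variance can be random.

The results are asymptotic, and we have not quantified the constants. A critical face may carry little variance, so faster rates such as those observed in [4] can persist over a long range of sample sizes.

Several cases remain open. We do not cover finitely supported distributions, unbounded distributions with $\alpha\ge1$, or the limit law of the optimal solutions. The nets in Proposition 4.1 consist of two blocks of a Sobol' sequence, and we do not know whether the ordinary CLT can also fail for its initial segments.
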